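# LOWER BOUNDS ON THE NUMBER OF ABNORMAL COVECTORS FOR THE MINIMAL TIME CRISIS WITH TANGENTIAL CROSSINGS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally optimal paths of the time of crisis problem that are tangent to the boundary of the constraint set. The velocity sets are convex, and the highest order of contact is assumed to be a finite number $k>1$, reached at finitely many times. Each of these times receives an explicit weight in $[0,1]$. We prove that the number of linearly independent abnormal covectors is at least the sum of the weights, and at least two thirds of their bin packing number $B$. It is at least $B$ if the weights are equal or all exceed $1/3$. For any weights in $(0,1)$, we construct an optimal path with exactly $B$ independent abnormal covectors. In particular, $r$ smooth crossings of the highest order force $\lceil r/2\rceil$ such covectors, and $C^\infty$ examples attain this bound. The proofs combine a nonlinear necessary condition with Tverberg's theorem. An example shows that this condition does not follow from the maximum principle for the regularized problems.

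## 1. Introduction

This paper examines what necessary optimality conditions can assert about a solution of the time of crisis problem that crosses the boundary of the constraint set tangentially.

The problem, which goes back to Doyen and Saint-Pierre [6], is to minimize the time that a controlled path spends outside a closed set $K$. When all crossings of $\partial K$ are transverse, the hybrid maximum principle provides a normal covector that jumps at the crossing times [5, 9]. Under further regularity and qualification hypotheses, the multiplier is unique up to a factor [4].

The closest work is that of Bayen, Boumaza and Rapaport [3]. They regularize the cost and obtain a normal covector whenever the regularized covectors stay bounded. This can happen for a path that is tangent to $\partial K$ on the inner side only. It cannot happen at a crossing that is tangential on both sides ([3], Cor. 5.6), and their conclusion leaves the treatment of such crossings open. The normalization in their proof of Proposition 5.1 still gives one nonzero *abnormal* covector, that is, one for which the multiplier of the cost vanishes. Smirnov [12] and Aseev [1, 2] obtain necessary conditions without transversality, when the penalized region is closed and open respectively. These results also assert the existence of one system of multipliers.

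We show that one covector is in general far from enough. The reason can be seen on three cubic crossings. Displacing the path there by $\delta_1,\delta_2,\delta_3$ in the outward direction changes the cost by about $\delta_1^{1/3}+\delta_2^{1/3}+\delta_3^{1/3}$. This is negative at $(2,-1,-1)$ and at its permutations. These three vectors add up to zero, so no single multiplier can exclude them all.

We assume that the highest order of contact is a finite number $k>1$, reached at $r$ times (Assump. 2.1). These times have weights $\omega_1,\dots,\omega_r\in[0,1]$, and a smooth crossing has weight $1/2$. Let $W$ be the sum of the weights, and let $B$ be the least number of bins of capacity one that can hold them. Let $d$ be the number of linearly independent abnormal covectors. Our results are the following.

- Local optimality implies a nonlinear condition on the whole cone of abnormal covectors (Thm. 3.3). For weights in $(0,1)$, every cone satisfying this condition comes from a unique optimal path (Thm. 5.1), so the condition cannot be strengthened.
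- One has $d\ge\max(W,2B/3)$. One has $d\ge B$ if the positive weights are equal, or all exceed $1/3$, or if $B\le W+1$ (Thm. 4.5). For weights in $(0,1)$, the value $d=B$ is attained (Cor. 5.2).
- If the weights are positive and $d=W$, the times split into groups of weight one. Each group has its own covector, whose jumps are explicit (Thm. 4.6).

The examples satisfy hypotheses (H1)–(H4) of [3] when $k>2$. For $k\le2$, their constraint function is only $C^1$. We know of no earlier lower bound for this problem that grows with the number of crossings. We do not settle whether $d\ge B$ for all weights.

Section 2 defines the weights and the abnormal covectors. Section 3 proves the necessary condition, and Section 4 derives the lower bounds. Section 5 constructs the extremal examples. It also shows that crossings of lower order cannot be counted, and that our condition is not a consequence of the regularized extremal equations.

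## 2. Definitions and tangential contacts

### 2.1. Notations and main hypotheses

We write $z_\pm=\max(\pm z,0)$, and $\operatorname{meas}$ for the Lebesgue measure. The canonical basis of $\mathbb R^r$ is $(e_i)$, and $\mathbf 1=\sum_i e_i$. The dual of a convex cone $C\subset\mathbb R^r$ is
$$C^\vee=\{\ell\ ;\ \ell\cdot\delta\ge0\text{ for all }\delta\in C\}.$$
Recall that $C^{\vee\vee}$ is the closure of $C$.

Fix $T>0$ and consider the system
$$\dot x=f(x,u),\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in U\subset\mathbb R^m,\tag{2.1}$$
with measurable controls. We assume the following.

(H1) The set $U$ is non-empty and compact, and $f$ is $C^1$ with at most linear growth in $x$, uniformly for $u\in U$.

(H2) Each set $f(x,U)$ is convex.

(H3) One has $K=\{\varphi\le0\}$, where $\varphi$ is $C^1$ and $\nabla\varphi\ne0$ on $\{\varphi=0\}$.

The time of crisis of a solution $x$ of (2.1) is
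$$J(x)=\operatorname{meas}\{t\in[0,T]\ ;\ \varphi(x(t))>0\}.$$
A solution $x^*$ is *locally optimal* if $J(x)\ge J(x^*)$ for all solutions $x$ uniformly close to $x^*$.

### 2.2. Order and weight of a contact

Fix a solution $x^*$ with control $u^*$, and set $\rho=\varphi\circ x^*$.

**Assumption 2.1.** There are a real number $k>1$, times $0<\tau_1<\dots<\tau_r<T$, and numbers $a_i,b_i\ge0$ with $a_i+b_i>0$, having the following property. Set $\theta=1/k$ and $I_i=[\tau_i-\eta,\tau_i+\eta]$. For every small $\eta>0$, one has, as $\sigma\downarrow0$,
$$\begin{aligned}
\operatorname{meas}\{t\in I_i\ ;\ -\sigma<\rho(t)\le0\}&=a_i\sigma^\theta+o(\sigma^\theta),\\
\operatorname{meas}\{t\in I_i\ ;\ 0<\rho(t)\le\sigma\}&=b_i\sigma^\theta+o(\sigma^\theta),\\
\operatorname{meas}\{t\in[0,T]\setminus\textstyle\bigcup_iI_i\ ;\ |\rho(t)|\le\sigma\}&=o(\sigma^\theta).
\end{aligned}$$

For instance, suppose that $\rho$ has finitely many zeros, all in $(0,T)$. Suppose also that on each side of each zero, $|\rho|$ is equivalent to a positive multiple of a power of the distance to that zero. If the largest exponent $k$ exceeds $1$, the assumption holds, and the $\tau_i$ are the zeros where $k$ occurs. Transverse crossings and contacts of lower order are thus allowed at other times.

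**Definition 2.2.** With $k'=k/(k-1)$, the *weight* and the *scale* of $\tau_i$ are
$$\omega_i=\frac{b_i^{k'}}{a_i^{k'}+b_i^{k'}},\qquad \gamma_i=\big(a_i^{k'}+b_i^{k'}\big)^{k-1}.$$
We set $W=\sum_i\omega_i$. The *bin packing number* $B$ is the least number of groups, each of total weight at most $1$, into which the indices of positive weight can be partitioned.

We call $\tau_i$ a *smooth crossing* if $k$ is an odd integer and $\rho$ is $C^k$ near $\tau_i$, with $\rho^{(k)}(\tau_i)$ as its first nonzero derivative. Then
$$a_i=b_i=\Big(\frac{k!}{|\rho^{(k)}(\tau_i)|}\Big)^{1/k},\qquad \omega_i=\frac12,\qquad\gamma_i=\frac{2^{k-1}k!}{|\rho^{(k)}(\tau_i)|}.\tag{2.2}$$
A crossing that has order $k$ on the outer side only has weight $1$. A crossing that has order $k$ on the inner side only, as in Section 6 of [3], has weight $0$.

For $\delta\in\mathbb R^r$, define
$$\Psi(\delta)=\sum_{i=1}^r\Psi_i(\delta_i),\qquad\Psi_i(c)=a_ic_+^\theta-b_ic_-^\theta .$$
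Since $k'(1-\theta)=1$, one has
$$\Psi_i(c)=\psi_{\omega_i}(\gamma_ic),\qquad\text{where}\quad\psi_\omega(z)=(1-\omega)^{1-\theta}z_+^\theta-\omega^{1-\theta}z_-^\theta.\tag{2.3}$$

### 2.3. Abnormal covectors

For $\ell\in\mathbb R^r$, let $p_\ell$ be the solution, absolutely continuous between the times $\tau_i$, of
$$\dot p=-D_xf(x^*,u^*)^\top p,\qquad p(T)=0,\qquad p(\tau_i^+)-p(\tau_i^-)=\ell_i\nabla\varphi(x^*(\tau_i)).$$
Assumption 2.1 gives $\rho(\tau_i)=0$. By (H3), the linear map $\ell\mapsto p_\ell$ is therefore injective.

**Definition 2.3.** The covector $p_\ell$ is *abnormal* if $\ell\in\mathbb R^r_+$ and
$$\max_{u\in U}\ p_\ell(t)\cdot f(x^*(t),u)=p_\ell(t)\cdot\dot x^*(t)=0\quad\text{for a.e. }t.\tag{2.4}$$
The set of these vectors $\ell$ is denoted by $\mathcal A$. The *corank* of $(x^*,u^*)$ is $d=\dim\operatorname{span}\mathcal A$.

Jumps are allowed only at the times $\tau_i$. Our lower bounds hold all the more if jumps are allowed at other contacts too.

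## 3. An optimality condition at tangential contacts

Assumption 2.1 is in force throughout Sections 3 and 4. We first compute the leading term in a perturbation of the cost.

**Lemma 3.1.** *Let $\rho_\varepsilon$ and $\zeta$ be continuous functions such that $(\rho_\varepsilon-\rho)/\varepsilon\to\zeta$ uniformly on $[0,T]$ as $\varepsilon\downarrow0$. Then*
$$\operatorname{meas}\{\rho_\varepsilon>0\}-\operatorname{meas}\{\rho>0\}=\varepsilon^\theta\,\Psi\big(\zeta(\tau_1),\dots,\zeta(\tau_r)\big)+o(\varepsilon^\theta).$$

*Proof.* For a constant $c$ of either sign, Assumption 2.1 gives
$$\operatorname{meas}\{t\in I_i\ ;\ \rho+\varepsilon c>0\}-\operatorname{meas}\{t\in I_i\ ;\ \rho>0\}=\varepsilon^\theta\Psi_i(c)+o(\varepsilon^\theta).$$
Let $\nu>0$, and choose $\eta$ so that $|\zeta-\zeta(\tau_i)|\le\nu/2$ on each $I_i$. For small $\varepsilon$, we have
$$\rho+\varepsilon(\zeta(\tau_i)-\nu)\le\rho_\varepsilon\le\rho+\varepsilon(\zeta(\tau_i)+\nu)\quad\text{on }I_i.$$
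Outside these intervals, the sets $\{\rho_\varepsilon>0\}$ and $\{\rho>0\}$ can differ only where $|\rho|\le\varepsilon(\|\zeta\|_\infty+1)$. This part has measure $o(\varepsilon^\theta)$.

After division by $\varepsilon^\theta$, the lower and upper limits of the difference of measures therefore lie between $\sum_i\Psi_i(\zeta(\tau_i)-\nu)$ and $\sum_i\Psi_i(\zeta(\tau_i)+\nu)$. Let $\nu\downarrow0$. ∎

We use variations that include a change of time, a device due to Dubovitskii and Milyutin [7]. Consider the vector fields
$$g(t,x)=\alpha(t)f(x,u^*(t))+\sum_{j=1}^N\beta_j(t)f(x,u_j),$$
where $N$ is arbitrary, $u_j\in U$, $\alpha,\beta_j\in L^\infty(0,T)$ and $\beta_j\ge0$. Let $w$ solve
$$\dot w=D_xf(x^*,u^*)w+g(t,x^*),\qquad w(0)=0,$$
and set $\delta(g)=\big(\nabla\varphi(x^*(\tau_i))\cdot w(\tau_i)\big)_{1\le i\le r}$. The vectors $\delta(g)$ form a convex cone $\mathcal C$.

**Lemma 3.2.** *One has $\mathcal A=(\mathcal C+\mathbb R^r_+)^\vee$. In particular, $\mathcal A$ is a closed convex cone.*

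*Proof.* The function $p_\ell\cdot w$ vanishes at $0$ and at $T$. It jumps by $\ell_i\delta_i(g)$ at $\tau_i$, and its derivative elsewhere is $p_\ell\cdot g(t,x^*)$. Hence
$$\ell\cdot\delta(g)=-\int_0^Tp_\ell(t)\cdot g(t,x^*(t))\,dt.$$
This is nonnegative for every $g$ if and only if $p_\ell\cdot\dot x^*=0$ a.e. and, for each $u\in U$, $p_\ell\cdot f(x^*,u)\le0$ a.e. Using a countable dense subset of $U$, we see that these conditions are equivalent to (2.4). ∎

**Theorem 3.3.** *Under (H1)–(H3) and Assumption 2.1, every locally optimal $x^*$ satisfies*
$$\Psi(\delta)\ge0\quad\text{for all }\delta\in\mathcal A^\vee.\tag{3.1}$$
*Equivalently, whenever $\Psi(\delta)<0$, there is an abnormal covector $p_\ell$ with $\ell\cdot\delta<0$.*

*Proof.* Fix $g$ as above, and let $y_\varepsilon$ solve
$$\dot y=f(y,u^*(t))+\varepsilon g(t,y),\qquad y(0)=x_0.$$
By differentiable dependence on a parameter, $(y_\varepsilon-x^*)/\varepsilon\to w$ uniformly on $[0,T]$. Set
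$$\lambda_\varepsilon=1+\varepsilon\Big(\alpha+\sum_j\beta_j\Big),\qquad s_\varepsilon(t)=\int_0^t\lambda_\varepsilon.$$
For small $\varepsilon>0$, we have $1+\varepsilon\alpha\ge1/2$. Then $s_\varepsilon$ is bi-Lipschitz, and (H2) gives $\dot y_\varepsilon/\lambda_\varepsilon\in f(y_\varepsilon,U)$ a.e. By Filippov's measurable selection lemma, $y_\varepsilon\circ s_\varepsilon^{-1}$ is a solution of (2.1) on $[0,s_\varepsilon(T)]$.

Truncate this solution, or extend it with a constant control, to obtain a solution $x_\varepsilon$ on $[0,T]$. Since $\lambda_\varepsilon=1+O(\varepsilon)$, we have $x_\varepsilon\to x^*$ uniformly and
$$J(x_\varepsilon)=\operatorname{meas}\{\varphi\circ y_\varepsilon>0\}+O(\varepsilon).$$
Apply Lemma 3.1 with $\zeta=\nabla\varphi(x^*)\cdot w$. As $\theta<1$, we obtain
$$0\le J(x_\varepsilon)-J(x^*)=\varepsilon^\theta\Psi(\delta(g))+o(\varepsilon^\theta).$$
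Thus $\Psi\ge0$ on $\mathcal C$. The function $\Psi$ is continuous and nondecreasing in each variable, so $\Psi\ge0$ on the closure of $\mathcal C+\mathbb R^r_+$. By Lemma 3.2, this closure is $\mathcal A^\vee$. ∎

## 4. Lower bounds on the corank

We say that a family $\omega\in(0,1]^r$ has *property* $(P_d)$ if there are $v_1,\dots,v_r\in\mathbb R^d$ such that
$$F(z):=\sum_i\psi_{\omega_i}(z_i)\ge0\quad\text{on}\quad L:=\Big\{z\in\mathbb R^r\ ;\ \sum_iz_iv_i=0\Big\}.\tag{4.1}$$
Three observations will be used.

- Property $(P_d)$ passes to subfamilies, by setting the other coordinates to zero.
- It suffices to have $\sum_ic_i\psi_{\omega_i}(z_i)\ge0$ on $L$ for some $c_i>0$. Indeed $c_i\psi_{\omega_i}(z_i)=\psi_{\omega_i}(c_i^kz_i)$, so one can replace $v_i$ by $c_i^{-k}v_i$.
- Condition (4.1) implies $L\cap\mathbb R^r_+=\{0\}$, because $F(-z)<0$ for every nonzero $z\ge0$.

Now let $x^*$ be locally optimal with corank $d$. Choose a basis $\ell^1,\dots,\ell^d$ of $\operatorname{span}\mathcal A$, and put $v_i=(\ell^1_i,\dots,\ell^d_i)/\gamma_i$. Then
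$$L=\{(\gamma_i\delta_i)_i\ ;\ \delta\in\mathcal A^\perp\}.\tag{4.2}$$
Since $\mathcal A^\perp\subset\mathcal A^\vee$, Theorem 3.3 and (2.3) show that *the positive weights of $x^*$ have property $(P_d)$*. We now study this property.

### 4.1. The sum of the weights

**Lemma 4.1.** *For real numbers $0<\omega\le1$ and $\xi\ge0$,*
$$\psi_\omega(\xi-\omega)\le\theta(\xi-\omega)+(1-\theta)\big(\mathbb 1_{\{\xi>0\}}-\omega\big),$$
*with equality if and only if $\xi\in\{0,1\}$.*

*Proof.* At $\xi=0$, both sides equal $-\omega$. For $0<\xi<\omega$, the left side is at most $\xi-\omega$. This is strictly less than $\theta(\xi-\omega)$, and hence than the right side. For $\xi\ge\omega$, the claim is the weighted arithmetic-geometric mean inequality for $\xi-\omega$ and $1-\omega$. Equality holds there only when $\xi=1$. ∎

**Proposition 4.2.** *If $\omega\in(0,1]^r$ has property $(P_d)$, then $W\le d$. If $W=d$, the indices split into $d$ groups $S$, each of total weight $1$, and*
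$$L=\Big\{z\ ;\ \sum_{i\in S}z_i=0\text{ for every group }S\Big\}.$$

*Proof.* The set $P=(\omega+L)\cap\mathbb R^r_+$ is a polytope, since $L\cap\mathbb R^r_+=\{0\}$. The point $\omega$ lies in its relative interior. We can thus write $\omega=\sum_\xi\pi_\xi\,\xi$, a convex combination of all the vertices $\xi$ with every $\pi_\xi>0$.

At a vertex, the vectors $v_i$ with $\xi_i>0$ are linearly independent. Their number $N(\xi)$ is therefore at most $d$. Apply Lemma 4.1 to each coordinate and average over the vertices. The linear terms cancel, and we get
$$0\le\sum_\xi\pi_\xi F(\xi-\omega)\le(1-\theta)\Big(\sum_\xi\pi_\xi N(\xi)-W\Big)\le(1-\theta)(d-W).$$

Suppose that $W=d$. All these inequalities are then equalities, so every vertex is the indicator vector $\mathbf 1_E$ of a set $E$ of $d$ indices. Fix one such $E$. The family $(v_i)_{i\in E}$ is a basis of $\mathbb R^d$.

For $j\notin E$, the points of $P$ supported in $E\cup\{j\}$ form a face of dimension at most one. This face is a segment, because the coordinate $j$ can be increased slightly from $\mathbf 1_E$ within it. Its other endpoint is a vertex, and so equals $\mathbf 1_E+e_j-e_i$ for some $i\in E$. Hence $v_j=v_i$.

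Group the indices according to the value of $v_j$. This gives the stated form of $L$. Each group meets $E$ exactly once, and $\mathbf 1_E-\omega\in L$, so each group has weight $1$. ∎

The last step is akin to the theorem of Kaibel and Wolff [10] that simple $0/1$-polytopes are products of simplices.

### 4.2. Integer bounds

We use Tverberg's theorem [13] in the following form. Let $q\ge2$ be an integer. Any finite family of at least $(q-1)d+1$ points, not necessarily distinct, in a real affine space of dimension $d-1$ can be partitioned into $q$ subfamilies whose convex hulls have a common point.

**Proposition 4.3.** *If $\omega\in(0,1]^r$ has property $(P_d)$, then for every integer $q\ge2$,*
$$\sum_i\big(\lceil q\omega_i\rceil-1\big)\le(q-1)d.$$

*Proof.* Put $N_i=\lceil q\omega_i\rceil-1$, so that $0\le N_i<q\omega_i$. Suppose that $\sum_iN_i>(q-1)d$.

Since $L\cap\mathbb R^r_+=\{0\}$, the origin is not in the convex hull of the $v_i$. Hence there is $h$ with $h\cdot v_i>0$ for all $i$. The points $v_i/(h\cdot v_i)$ lie in an affine hyperplane of $\mathbb R^d$. Take $N_i$ copies of the $i$-th point and apply Tverberg's theorem. This gives nonzero vectors $\xi^1,\dots,\xi^q\in\mathbb R^r_+$ with two properties:

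- the sum $\sum_i\xi_i^jv_i$ does not depend on $j$;
- for each $i$, one has $\xi_i^j>0$ for at most $N_i$ values of $j$.

Let $\bar\xi$ be their mean. Then $\xi^j-\bar\xi\in L$ for all $j$. An index with $\bar\xi_i=0$ contributes nothing to $F(\xi^j-\bar\xi)$. If $\bar\xi_i>0$, apply Lemma 4.1 to the numbers $\omega_i\xi_i^j/\bar\xi_i$, whose mean is $\omega_i$. By homogeneity,
$$\frac1q\sum_{j=1}^q\psi_{\omega_i}(\xi^j_i-\bar\xi_i)\le\Big(\frac{\bar\xi_i}{\omega_i}\Big)^\theta(1-\theta)\Big(\frac{N_i}q-\omega_i\Big)<0.$$
As $\bar\xi\neq0$, we get $\sum_jF(\xi^j-\bar\xi)<0$. This contradicts (4.1). ∎

The next bound uses the symmetry $L=-L$ to move the weights away from $1/2$.

**Proposition 4.4.** *If $\omega\in(0,1]^r$ has property $(P_d)$ and $1/3<\alpha\le1/2$, then*
$$\#\{i\ ;\ \omega_i\ge\alpha\}+\#\{i\ ;\ \omega_i>1-\alpha\}\le2d.$$

*Proof.* Passing to a subfamily, we may assume that $\omega_i\ge\alpha$ for all $i$. Define
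$$\kappa(t)=\Big(\frac{1-t}t\Big)^{1-\theta},\qquad\kappa_i=\kappa(\omega_i).$$
The function $\kappa$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$, and $\kappa(1-t)=1/\kappa(t)$ for $0<t<1$.

Choose $\alpha'\in(1/3,\alpha)$ so close to $\alpha$ that $\omega_i>1-\alpha$ implies $\omega_i>1-\alpha'$. Set $A=\kappa(\alpha')$. Then $1<A<\kappa(1/3)$, and $\kappa_i<A$ for all $i$.

As $s$ goes from $0$ to $1/A$, the quotient $(A-s)/(1-sA)$ goes from $A$ to $+\infty$. Fix $s\in(0,1/A)$ for which it equals $\kappa(1/3)$. The map
$$\Lambda(t)=\frac{t-s}{1-st}$$
is increasing on $[0,A]$, with $\Lambda(A)=\kappa(1/3)$ and $\Lambda(1/A)=\kappa(2/3)$. For $z\in L$,
$$0\le F(z)+sF(-z)=\sum_i\omega_i^{1-\theta}(1-s\kappa_i)\Big[\Lambda(\kappa_i)(z_i)_+^\theta-(z_i)_-^\theta\Big].$$
The factors in front of the brackets are positive. The inequality therefore persists if each $\Lambda(\kappa_i)$ is replaced by its positive part.

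Define $\omega_i'\in(0,1]$ by $\kappa(\omega'_i)=\Lambda(\kappa_i)_+$. The modified brackets are positive multiples of $\psi_{\omega_i'}(z_i)$, so $\omega'$ has property $(P_d)$. Since $\kappa_i<A$, we have $\omega_i'>1/3$ for every $i$. If $\omega_i>1-\alpha$, then $\kappa_i<1/A$, and so $\omega_i'>2/3$. Proposition 4.3, applied to $\omega'$ with $q=3$, gives the result. ∎

With the number of bins in place of $d$, inequalities of these two types are classical in bin packing; see Fekete and Schepers [8] and Martello and Toth [11], respectively.

### 4.3. Consequences for optimal paths

**Theorem 4.5.** *Assume (H1)–(H3), and let $x^*$ be locally optimal and satisfy Assumption 2.1. Then its corank satisfies*
$$d\ge W\qquad\text{and}\qquad d\ge\tfrac23B.$$
*Moreover, $d\ge B$ in each of the following cases:*

(i) *the positive weights are all equal;*

(ii) *the positive weights all exceed $1/3$;*

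(iii) *$B\le W+1$.*

*Proof.* Discard the zero weights. If none remains, there is nothing to prove. Otherwise the remaining family has property $(P_d)$, and Proposition 4.2 gives $d\ge W>0$.

In case (i), let $s=\lfloor1/\omega_1\rfloor$, the number of weights that fit in one bin. Since $(s+1)\omega_1>1$, Proposition 4.3 with $q=s+1$ shows that there are at most $sd$ weights. Thus $B\le d$.

In case (iii), suppose that $d<B$. Then $d\le B-1\le W$, so $d=W$. Proposition 4.2 now gives a packing into $d$ bins, a contradiction.

We next show that, in all cases, the weights greater than $1/3$ fit into $d$ bins. Relabel them as $\omega_1\ge\dots\ge\omega_s$. Proposition 4.3 with $q=3$ gives $s\le2d$. With $q=2$, it shows that at most $d$ of them exceed $1/2$.

Put $\omega_i$ in bin $i$ for $i\le\min(s,d)$. For $d<j\le s$, put $\omega_j$ in bin $i=2d+1-j$. Suppose that $\omega_i+\omega_j>1$ for such a pair, and take $\alpha=\omega_j\in(1/3,1/2]$. At least $j$ weights are $\ge\alpha$, and at least $i$ weights are $>1-\alpha$. As $i+j=2d+1$, this contradicts Proposition 4.4. This proves the claim, and with it case (ii).

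Finally, add empty bins to reach $M=\lfloor3d/2\rfloor$ bins, and insert the remaining weights one at a time. If a weight $t\le1/3$ fitted nowhere, every bin would contain more than $1-t$. We would then have
$$W>M(1-t)+t\ge\frac{2M+1}3\ge d,$$
which is false. Hence $B\le M\le3d/2$. ∎

When the first bound is an equality, the covectors are completely determined. For a set $S$ of indices, write $\gamma^S=\sum_{i\in S}\gamma_ie_i$.

**Theorem 4.6.** *In the setting of Theorem 4.5, suppose that all the weights are positive and that $d=W$. Then the indices split into groups $S_1,\dots,S_d$, each of weight $1$, and*
$$\mathcal A=\mathbb R_+\gamma^{S_1}+\dots+\mathbb R_+\gamma^{S_d}.$$

*Proof.* Proposition 4.2 provides the groups. By (4.2), the vectors $\gamma^{S_j}$ span the same space as $\mathcal A$. Their supports are disjoint and $\mathcal A\subset\mathbb R^r_+$, so $\mathcal A$ is contained in the cone that they generate.

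For the converse, since $\mathcal A=\mathcal A^{\vee\vee}$, it suffices to show that $\sigma_S:=\gamma^S\cdot\delta\ge0$ for every group $S$ and every $\delta\in\mathcal A^\vee$. We have $\delta+\mathcal A^\perp\subset\mathcal A^\vee$. By (3.1), it follows that $F(z)\ge0$ whenever $\sum_{i\in S}z_i=\sigma_S$ for all groups $S$.

Suppose, say, that $\sigma_{S_1}<0$. On $S_1$, set one coordinate of $z$ equal to $\sigma_{S_1}$ and the others to zero. This gives a fixed negative contribution to $F(z)$. In every other group $S$, choose an index $i$ and set
$$z_i=R(1-\omega_i)+\sigma_S,\qquad z_j=-R\omega_j\quad(j\in S\setminus\{i\}).$$
If $\omega_i=1$, the contribution of $S$ is nonpositive. Otherwise, for large $R$, it equals
$$(1-\omega_i)\Big[\Big(R+\frac{\sigma_S}{1-\omega_i}\Big)^\theta-R^\theta\Big],$$
which tends to $0$ as $R\to\infty$ because $\theta<1$. Thus $F(z)<0$ for large $R$, a contradiction. ∎

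By (2.2), the last two theorems take the following form for smooth crossings.

**Corollary 4.7.** *In the setting of Theorem 4.5, suppose that $\tau_1,\dots,\tau_r$ are smooth crossings. Then $d\ge\lceil r/2\rceil$. If $d=r/2$, the crossings split into pairs, and the abnormal covectors are generated by one covector for each pair $\{i,j\}$. That covector jumps only at $\tau_i$ and $\tau_j$, with*
$$\ell_i=\frac1{|\rho^{(k)}(\tau_i)|},\qquad\ell_j=\frac1{|\rho^{(k)}(\tau_j)|}.$$

For comparison, formula (4.7) of [3] gives $\ell_i=1/|\dot\rho(\tau_i)|$ for the normal covector at a transverse crossing with continuous velocity.

## 5. Examples of paths with tangential crossings

### 5.1. Optimal paths with a prescribed cone of covectors

**Theorem 5.1.** *Let $k>1$ and $a_i,b_i>0$ for $1\le i\le r$. Let $\mathcal A_0\subset\mathbb R^r_+$ be a closed convex cone such that $\Psi\ge0$ on $\mathcal A_0^\vee$. There is a problem satisfying (H1)–(H3), with $C^\infty$ control-affine dynamics and convex $U$, that has the following properties.*

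- *It has a unique optimal path.*
- *This path meets $\partial K$ at exactly $r$ times. All are crossings of order $k$ on both sides, with coefficients $a_i,b_i$.*
- *One has $\mathcal A=\mathcal A_0$.*

*The function $\varphi$ is $C^2$ if $k>2$. It is $C^\infty$ if $k$ is an odd integer and $a_i=b_i$ for all $i$.*

*Proof.* Take $T=r+1$ and $\tau_i=i$. Choose $\rho:\mathbb R\to\mathbb R$, smooth and nonzero outside $\{1,\dots,r\}$, such that
$$\rho\big(i+(-1)^{i-1}t\big)=(t_+/b_i)^k-(t_-/a_i)^k\qquad\text{for }|t|\le\tfrac14 .$$
This is possible because the directions of crossing alternate. Let $\chi_i:\mathbb R\to[0,1]$ be smooth, supported in $(i-\frac12,i+\frac12)$, and equal to $1$ on $[i-\frac14,i+\frac14]$. Let $\beta\ge0$ be smooth, supported in $(0,\frac12)$, with integral $1$. Denote by $\rho_0>0$ the minimum of $|\rho|$ on $[0,T]\setminus\bigcup_i(i-\frac14,i+\frac14)$. Choose $\mu>0$ with $\sqrt\mu+\mu<\rho_0$.

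The state is $x=(s,y)\in\mathbb R\times\mathbb R^r$, with $x(0)=0$, and the control is $u=(c,v)$. We set
$$\begin{gathered}
\dot s=1,\qquad\dot y=\beta(s)(c+v\mathbf 1),\qquad\varphi(s,y)=\rho(s)+\sum_i\chi_i(s)y_i,\\
U=\{(c,v)\in\mathcal A_0^\vee\times\mathbb R\ ;\ |c|^2\le v\le\mu\}.
\end{gathered}\tag{5.1}$$
Hypotheses (H1) and (H2) hold, and $\varphi$ has the stated regularity. If $\varphi(s,y)=0$, then some $\chi_i(s)$ is nonzero, so $\partial_{y_i}\varphi\ne0$. This gives (H3). The control $u^*=0$ produces $x^*(t)=(t,0)$. Since $\varphi\circ x^*=\rho$, this path has the required crossings.

Take any control, with path $x$, and set $(\bar c,\bar v)=\int_0^T\beta(t)u(t)\,dt$. This point belongs to $U$ by convexity. For $t\ge\frac12$, we have $y(t)=\delta:=\bar c+\bar v\mathbf 1$. Therefore
$$\varphi(x(t))=\rho(t)+\sum_i\chi_i(t)\delta_i\quad\text{on }[0,T],\qquad\text{with }|\delta_i|<\rho_0.$$
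This function has the sign of $\rho$ outside the intervals $(i-\frac14,i+\frac14)$. On each of these intervals it equals $\rho+\delta_i$. From the formula for $\rho$, we obtain the exact identity
$$J(x)-J(x^*)=\Psi(\bar c+\bar v\mathbf 1).\tag{5.2}$$
Each $\Psi_i$ is strictly increasing and $\Psi(\bar c)\ge0$, so (5.2) is positive if $\bar v>0$. If $\bar v=0$, then $\beta v=0$ a.e., hence $\beta c=0$ a.e., and $x=x^*$. So $x^*$ is the unique optimal path.

Along $(x^*,u^*)$ we have $D_xf=0$, and $\nabla\varphi(x^*(i))=(0,e_i)$. Hence
$$p_\ell(t)=\Big(0,-\sum_{i>t}\ell_ie_i\Big),\qquad p_\ell(t)\cdot f(x^*(t),u)=-\beta(t)\,\ell\cdot(c+v\mathbf 1).$$
A vector $\ell\ge0$ is thus in $\mathcal A$ if and only if $\ell\cdot(c+v\mathbf 1)\ge0$ on $U$. This holds for $\ell\in\mathcal A_0$. Conversely, test it on $(\varepsilon c,\varepsilon^2|c|^2)$ with $c\in\mathcal A_0^\vee$, and let $\varepsilon\downarrow0$. We get $\ell\in\mathcal A_0^{\vee\vee}=\mathcal A_0$. ∎

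**Corollary 5.2.** *Fix $k>1$ and positive coefficients $a_i,b_i$. Let $d_{\min}$ be the least corank of a locally optimal path with these data, over all problems satisfying (H1)–(H3). Then*
$$\max\big(W,\tfrac23B\big)\le d_{\min}\le B.$$
*One has $d_{\min}=B$ in cases (i)–(iii) of Theorem 4.5, and $d_{\min}=W$ if and only if $B=W$. For every $r$ and every odd $k\ge3$, the bound $\lceil r/2\rceil$ of Corollary 4.7 is attained with $f$ and $\varphi$ of class $C^\infty$.*

*Proof.* Take a packing $S_1,\dots,S_B$, and let $\mathcal A_0$ be the cone generated by the vectors $\gamma^{S_j}$. It has dimension $B$. By (2.3), the hypothesis of Theorem 5.1 follows from this claim: if $\sum_S\omega_i\le1$ and $\sum_Sz_i\ge0$, then $\sum_S\psi_{\omega_i}(z_i)\ge0$.

To prove it, let $N=\{i\in S\ ;\ z_i<0\}$, $\Omega=\sum_N\omega_i$ and $Z=\sum_N|z_i|$. Hölder's inequality gives
$$\sum_{i\in N}\omega_i^{1-\theta}|z_i|^\theta\le\Omega^{1-\theta}Z^\theta.$$
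For $i\in S\setminus N$, we have $1-\omega_i\ge\Omega$. Since $t\mapsto t^\theta$ is subadditive,
$$\sum_{i\in S\setminus N}(1-\omega_i)^{1-\theta}z_i^\theta\ge\Omega^{1-\theta}\Big(\sum_{i\in S\setminus N}z_i\Big)^\theta\ge\Omega^{1-\theta}Z^\theta.$$
The claim follows, and Theorem 5.1 provides an optimal path of corank $B$, with the stated regularity. The remaining assertions follow from Theorems 4.5 and 4.6. ∎

### 5.2. Crossings of lower order

The restriction to contacts of the highest order cannot be removed.

**Example 5.3.** Let $r\ge2$, let $3\le k_0<k$ be odd integers, and choose $1<\nu<k/k_0$. In the construction above, take $a_i=b_i=1$, with exponent $k$ at time $1$ and exponent $k_0$ at times $2,\dots,r$. Replace the equation for $y$ and the control set by
$$\dot y=\beta(s)c,\qquad U=\Big\{c\in\mathbb R^r\ ;\ \max_{i\ge2}|c_i|^\nu\le c_1\le\mu\Big\}.$$
The set $U$ is compact and convex. For small $\mu$, the computation leading to (5.2) gives
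$$J(x)-J(x^*)\ge\bar c_1^{\,1/k}-(r-1)\,\bar c_1^{\,1/(\nu k_0)}\ge0,$$
because $\nu k_0<k$. So $x^*$ is optimal, and it has $r$ tangential crossings at which $\rho$ is $C^\infty$.

Now allow covectors to jump at all $r$ crossings. Condition (2.4) reads $\ell\cdot c\ge0$ on $U$. Testing it on $c=\varepsilon^\nu e_1\pm\varepsilon e_i$ gives $\ell_i=0$ for $i\ge2$. The abnormal covectors therefore form a single ray, however large $r$ is.

### 5.3. Comparison with the regularized problems

The scheme of [3] replaces $J$ by $\int_0^TG(\varphi(x))\,dt$. Here $G$ is a nondecreasing regularization of the Heaviside function, and $G'$ is supported in a small interval containing $0$. An extremal of this problem maximizes $p\cdot f(x,\cdot)$ almost everywhere, where
$$\dot p=-D_xf^\top p+G'(\varphi(x))\nabla\varphi(x),\qquad p(T)=0.\tag{5.3}$$

**Example 5.4.** Consider (5.1) with $r=k=3$, $a_i=b_i=1$ and $\mathcal A_0=\mathbb R_+\mathbf 1$. This cone violates the hypothesis of Theorem 5.1. That hypothesis was not used to derive (5.2) or the equality $\mathcal A=\mathcal A_0$, so both still hold.

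Let $G$ be any regularization whose derivative is supported in $(-\rho_0,\rho_0)$. Along $(x^*,0)$, the $y$-component of the solution of (5.3) equals $-\lambda\mathbf 1$ on $[0,\frac12]$, where
$$\lambda=\int_{-1/4}^{1/4}G'(t^3)\,dt\ge0.$$
Consequently, for all $u\in U$,
$$p\cdot\big(f(x^*,u)-f(x^*,0)\big)=-\lambda\beta(t)(c_1+c_2+c_3+3v)\le0.$$
Thus $x^*$ is an extremal of *every* such regularized problem. It also has an abnormal covector that jumps at all three crossings.

However, its corank is $1<\lceil3/2\rceil$, so by Corollary 4.7 it is not locally optimal. This can be checked directly. For the constant control $c=\varepsilon(2,-1,-1)$, $v=6\varepsilon^2$, identity (5.2) gives
$$J(x)-J(x^*)=(2^{1/3}-2)\,\varepsilon^{1/3}+o(\varepsilon^{1/3})<0.$$
Hence neither (3.1) nor the lower bounds can be obtained solely by passing to the limit in the extremal equations of the regularized problems.

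## 6. Conclusion

At tangential contacts of finite highest order, local optimality constrains the whole cone of abnormal covectors. For weights in $(0,1)$, condition (3.1) describes exactly the cones that can occur. The dimension of these cones is at least $\lceil r/2\rceil$ for $r$ smooth crossings of the highest order, and this bound is attained. For general weights in $(0,1)$, the least possible dimension lies between $2B/3$ and $B$, and it equals $B$ in the three cases of Theorem 4.5.

Two questions remain open. The first is whether $d\ge B$ holds for all weights. The second is what replaces (3.1) at contacts of infinite order and along boundary arcs, which Assumption 2.1 excludes.
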